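\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\oo}{\mathfrak{o}}
\newcommand{\la}{\lambda}
\DeclareMathOperator{\SN}{SN}
\DeclareMathOperator{\Cor}{Cor}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\GSp}{GSp}

\title{Gaussian Universality of Products Over Split Groups via the Big Cell}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Shen's strong law of large numbers and central limit theorem for the singular numbers of products of i.i.d.\ $K$-invariant random elements of a split semisimple group over a non-archimedean local field. Here $K$ is the group of integral points, and the first and second moment assumptions are Shen's. One conjugation identity on the big Bruhat cell replaces the Satake isomorphism, the Hall--Littlewood polynomials, and the tail and drift estimates. The same identity shows that for independent $K$-invariant factors, with no moment assumption, the singular numbers and corners of the products almost surely stay at bounded distance. From this we deduce Shen's discrepancy estimate under the weaker hypothesis that he conjectured to suffice.
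\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

\subsection{Asymptotic results}

An element of a split group over a non-archimedean field has singular numbers, read off from its Cartan decomposition, and corners, read off from its Iwasawa decomposition. Along a product of independent invariant random matrices, the corners perform an ordinary random walk on a lattice. Shen \cite{Shen} proved that the singular numbers obey the same law of large numbers and central limit theorem as this walk, by computing the conditional law of the corners and estimating its tail. We show that neither the computation nor the estimate is needed. The following notation is fixed throughout.

\begin{enumerate}
\item (Field and group)

$F$ is a non-archimedean local field of any characteristic, with ring of integers $\oo$, uniformizer $\pi$, and residue field of order $q$.

$G$ is the group of $F$-points of a split connected reductive group, taken with its split model over $\oo$. The compact open subgroup $K=G(\oo)$ has Haar probability measure $m$.

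$T$ is the split maximal torus, $B=TN$ is a Borel subgroup with unipotent radical $N$, and $B^-$ is the opposite Borel subgroup containing $T$.

\item (Roots and coweights)

$X=\Hom(\mathbb{G}_m,T)$, and $\pi_\la=\la(\pi)$ for $\la\in X$. The space $V=X\otimes\mathbb{R}$ carries a Weyl-invariant inner product $\langle\cdot,\cdot\rangle$, by which we regard roots as vectors in $V$.

$\Pi^+$ and $\Pi^-$ are the roots of $B$ and $B^-$, the simple roots are $\alpha_1,\ldots,\alpha_n$, and $\rho=\frac12\sum_{\alpha\in\Pi^+}\alpha$. The dominant coweights form the set $X_+=\{\la\in X\mid\langle\la,\alpha_i\rangle\ge0\text{ for all }i\}$.

As in \cite{Shen}, we assume that the roots span $V$, that is, $G$ is semisimple; see Remark \ref{rmk:reductive} for other reductive groups. In \cite{Shen}, $X$ is moreover the coroot lattice, which we do not require.
\end{enumerate}

For $g\in G$, the \emph{singular numbers} $\SN(g)\in X_+$ and the \emph{corners} $\Cor(g)\in X$ are defined by
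$$g\in K\pi_{\SN(g)}K,\qquad g\in N\pi_{\Cor(g)}K.$$
We call a random $A\in G$ \emph{$K$-invariant} if $uA$ has the law of $A$ for every $u\in K$. This includes the laws invariant on both sides that are considered in \cite{Shen}. For random $A_1,A_2,\ldots\in G$, put
$$S_k=A_1\cdots A_k,\qquad \la(k)=\SN(S_k),\qquad \nu(k)=\Cor(S_k),$$
with $S_0=1$. Our main purpose is a short proof of the following result, which is \cite[Theorem 1.3]{Shen}.

\begin{thm}\label{thm:main}
Let $A_1,A_2,\ldots\in G$ be i.i.d.\ and $K$-invariant.
\begin{enumerate}
\item (Strong law of large numbers) If $\E\langle\Cor(A_1),\rho\rangle<\infty$, then $\Cor(A_1)$ is integrable and
$$\frac{\la(k)}{k}\longrightarrow\E\Cor(A_1)\quad\text{almost surely.}$$
\item (Central limit theorem) If $\E\langle\Cor(A_1),\rho\rangle^2<\infty$, then $\Cor(A_1)$ is square integrable and
$$\left(\frac{\langle\la(k),\alpha_i\rangle-k\,\E\langle\Cor(A_1),\alpha_i\rangle}{\sqrt k}\right)_{1\le i\le n}\Rightarrow\mathcal N(0,\Sigma),$$
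where $\Sigma_{ij}=\Cov(\langle\Cor(A_1),\alpha_i\rangle,\langle\Cor(A_1),\alpha_j\rangle)$.
\end{enumerate}
\end{thm}

In \cite{Shen}, this is deduced from an almost sure estimate on $\la(k)-\nu(k)$. Our proof does not pass through that estimate, but a little more work gives a stronger form of it.

\begin{thm}\label{thm:bounded}
Let $A_1,A_2,\ldots\in G$ be independent and $K$-invariant.
\begin{enumerate}
\item Almost surely, $\sup_k\|\la(k)-\nu(k)\|<\infty$.
\item If $\sum_k\PP(\SN(A_k)\ne0)=\infty$, then almost surely $\langle\la(k),\rho\rangle\to\infty$, and for every $\varepsilon>0$,
$$0\le\langle\la(k)-\nu(k),\rho\rangle\le\langle\la(k),\rho\rangle^\varepsilon\quad\text{for all large }k.$$
\end{enumerate}
\end{thm}

The inequality in (2) is \cite[Theorem 1.5]{Shen} when $\inf_k\PP(\SN(A_k)\neq0)>0$. Under the present hypothesis it is conjectured at the end of that paper.

Theorem \ref{thm:main} has several predecessors. Van Peski \cite{VP} treated particular ensembles on $\GL_n$ by means of Hall--Littlewood processes, and Shen \cite{ShenCorners} treated $\GL_n$ and $\GSp_{2n}$ by linear algebra. Earlier, Parkinson \cite{Par}, extending work of Cartwright--Woess \cite{CW} and others, had used Macdonald's spherical functions to prove a rate of escape theorem and a central limit theorem for isotropic walks on affine buildings. Parkinson--Woess \cite{PW} obtain laws of large numbers from the geometry of regular sequences in buildings. Benoist--Quint \cite{BQ} prove central limit theorems under a second moment without $K$-invariance, using martingales and the regularity of stationary measures. For invariant walks on real groups, see Virtser \cite{Vir} and Voit \cite{Voit}.

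\subsection{Non-asymptotic results and the big cell}

The \emph{big cell} is the set $NB^-$, and we write $\Omega=N(\oo)B^-(\oo)\subset K$ for its set of integral points. For $g\in G$ and $u\in K$, define
$$D(g)=\|\SN(g)-\Cor(g)\|,\qquad \Psi(u)=\sup_{\la\in X_+}D(u\pi_\la)\in[0,\infty].$$

\begin{prop}\label{prop:key}
\leavevmode
\begin{enumerate}
\item The function $\Psi$ vanishes on $\Omega$ and is finite $m$-almost everywhere.
\item There is a finite set $Q\subset K$ such that every $g\in G$ satisfies
$$\SN(g)=\Cor(wg)\quad\text{for some }w\in Q.$$
\item Every $K$-invariant $A\in G$ satisfies $\PP(D(A)>r)\le m(\Psi>r)$ for all $r\ge0$.
\end{enumerate}
\end{prop}

By (2), $\la(k)$ is at each time exactly the position of one of finitely many ordinary random walks, all with the same law. This gives the strong law. By (1) and (3), the differences $\la(k)-\nu(k)$ are tight, which gives the central limit theorem. Since the strong law does not use (3), we never need to know how fast $m(\Psi>r)$ decays.

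The ideas have classical sources. The plan of comparing singular numbers with corners is that of \cite{ShenCorners,Shen}. The independence of the increments of $\nu(k)$ is observed there, and its real counterpart appears in Cohen--Newman \cite{CN}. The contraction of the opposite unipotent group by dominant elements, which proves (1), is the device behind Harish-Chandra's asymptotics of spherical functions \cite{HC}. Correcting $g$ by an element of a fixed finite set is in the spirit of Abels--Margulis--Soifer \cite{AMS}.

Closest to (2) and (3) are two familiar facts about a linear map: its norm is comparable to the largest norm of the image of a basis vector, and to the norm of the image of a typical vector. See \cite{BL,BQbook}, and \cite[Lemmas 2.2 and 3.1]{Voit} for a version with principal minors. To apply these facts to a general group, one first constructs highest weight representations with norms adapted to both decompositions. Here the comparison is a single identity inside $G$. The proof of Theorem \ref{thm:main} thus uses no representations, spherical functions or buildings, and no subadditive or multiplicative ergodic theorem. It also needs no information on the sign of the drift.

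\subsection{Plan of paper}
Section \ref{sec:prelim} states the structure theory we use and proves two elementary facts about corners. Section \ref{sec:nonasymp} proves Proposition \ref{prop:key}. Section \ref{sec:asymp} proves Theorem \ref{thm:main} and then, separately, Theorem \ref{thm:bounded}. The exact Hall--Littlewood formulas of \cite{Shen} are neither used nor reproved.

\section{Preliminaries}\label{sec:prelim}

\subsection{Split reductive groups}
We use three standard facts.

\begin{enumerate}
\item[(G1)] (Cartan and Iwasawa decompositions, \cite[4.4.3]{BT}) We have
$$G=\bigsqcup_{\la\in X_+}K\pi_\la K=\bigsqcup_{\nu\in X}N\pi_\nu K.$$
Thus $\SN$, $\Cor$ and $D$ are well defined and right $K$-invariant. In particular they are locally constant, hence bounded on compact sets.

\item[(G2)] (Root coordinates, \cite[II.1.2--1.8]{Jan}) The root homomorphisms $e_\alpha:F\to G$ satisfy
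$$\pi_\la e_\alpha(s)\pi_\la^{-1}=e_\alpha(\pi^{\langle\la,\alpha\rangle}s).$$
With the roots in a fixed order, $N=\prod_{\alpha\in\Pi^+}e_\alpha(F)$ and $B^-=T\prod_{\alpha\in\Pi^-}e_\alpha(F)$. The groups $N(\oo)=N\cap K$ and $B^-(\oo)=B^-\cap K$ are given by the same products with $\oo$ and $T(\oo)$ in place of $F$ and $T$.

\item[(G3)] (Big cell) The set $\Omega$ is open in $K$, and $m(K\cap NB^-)=1$.
\end{enumerate}

Fact (G3) holds because multiplication identifies $N\times B^-$ with a dense open subscheme of the group over $\oo$ \cite[II.1.9]{Jan}. Membership of $u\in K$ in $\Omega$ therefore depends only on $u$ modulo $\pi$. The complement of $NB^-$ consists of the $F$-points of a proper closed subvariety of a smooth irreducible variety, and such a set is null \cite[Chapter I, \S2.5]{Mar}. For $\SL_{n+1}$, the big cell is defined by the nonvanishing of the lower right principal minors, and $\Omega$ is the part of $K$ where these minors are units.

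\subsection{Corners and the random setting}
Since $T$ normalizes $N$, we have
\begin{equation}\label{eq:cocycle}
\Cor(x\pi_\nu h)=\nu+\Cor(h)\qquad(x\in N,\ \nu\in X,\ h\in G).
\end{equation}
Below, $U$ always denotes a Haar distributed element of $K$, independent of everything else. If $A$ is $K$-invariant, then $UA$ has the law of $A$.

\begin{lemma}\label{lem:corners}
\leavevmode
\begin{enumerate}
\item If $A_1,A_2,\ldots$ are independent and $K$-invariant, then the increments $\nu(k)-\nu(k-1)$ are independent, and the $k$th has the law of $\Cor(A_k)$.
\item There is a constant $C$ such that $\|\Cor(g)\|\le C\langle\SN(g),\rho\rangle$ for all $g\in G$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Condition on $A_1,\ldots,A_{k-1}$, and write $S_{k-1}=x\pi_{\nu(k-1)}v$ with $x\in N$, $v\in K$. By \eqref{eq:cocycle} the $k$th increment is $\Cor(vA_k)$, which has the law of $\Cor(A_k)$ whatever $v$ is.

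(2) The function $\ell(g)=\max_{u\in K}\|\Cor(ug)\|$ is finite, invariant under $K$ on both sides, and zero on $K$. By \eqref{eq:cocycle}, $\ell(gh)\le\ell(g)+\ell(h)$. Expanding $\la=\SN(g)$ in a basis of $X$ gives $\|\Cor(g)\|\le\ell(\pi_\la)=O(\|\la\|)$. Finally $\|\la\|=O(\langle\la,\rho\rangle)$, because the $\alpha_i$ span $V$ and $0\le\langle\la,\alpha_i\rangle\le2\langle\la,\rho\rangle$.
\end{proof}

\section{Proof of non-asymptotic results}\label{sec:nonasymp}

\begin{proof}[Proof of Proposition \ref{prop:key}]
(1) By (G3), almost every $u\in K$ has the form $u=xb$, with $x\in N$ and $b=t\prod_{\alpha\in\Pi^-}e_\alpha(s_\alpha)\in B^-$. Then $u\pi_\la=x\pi_\la(\pi_\la^{-1}b\pi_\la)$, so \eqref{eq:cocycle} gives
\begin{equation}\label{eq:key}
\Cor(u\pi_\la)-\la=\Cor(\pi_\la^{-1}b\pi_\la).
\end{equation}
For $\la\in X_+$, this conjugation fixes $t$ and multiplies each $s_\alpha$ by $\pi^{-\langle\la,\alpha\rangle}\in\oo$. All these conjugates therefore lie in the compact set $t\prod_{\alpha\in\Pi^-}e_\alpha(\oo s_\alpha)$, on which $\Cor$ is bounded. Hence $\Psi(u)<\infty$. If $u\in\Omega$, we may take $b\in B^-(\oo)$. The compact set then lies in $K$, so $\Psi(u)=0$.

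(2) Since $K$ is compact and $\Omega$ is open and nonempty, $K=\bigcup_{w\in Q}w^{-1}\Omega$ for some finite $Q\subset K$. Given a Cartan decomposition $g=u\pi_\la v$, choose $w\in Q$ with $wu\in\Omega$. By (1), $\Cor(wg)=\Cor(wu\pi_\la)=\la$.

(3) For fixed $g=u\pi_\la v$ we have $D(Ug)\le\Psi(Uu)$, and $Uu$ is Haar distributed. So $\PP(D(Ug)>r)\le m(\Psi>r)$. Now integrate over $g$ with respect to the law of $A$.
\end{proof}

\begin{example}
Let $G=\SL_2(F)$. Then $\SN(g)=(-a,a)$ and $\Cor(g)=(-a',a')$, where $a$ is the least valuation of an entry of $g$ and $a'$ is the least valuation in its bottom row. Part (2) says that a signed swap of the rows, if needed, brings an entry of least valuation to the bottom. The function $\Psi(u)$ is a constant multiple of the valuation of $u_{22}$.
\end{example}

\section{Proof of asymptotic results}\label{sec:asymp}

\subsection{Gaussian universality}

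\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $p=1$ in case (1) and $p=2$ in case (2). By Proposition \ref{prop:key}(2),
$$\langle\SN(A_1),\rho\rangle^p\le\sum_{w\in Q}\max\{\langle\Cor(wA_1),\rho\rangle,0\}^p.$$
Each $wA_1$ has the law of $A_1$, so the right side is integrable. Lemma \ref{lem:corners}(2) now gives $\E\|\Cor(A_1)\|^p<\infty$. By Lemma \ref{lem:corners}(1), $\nu(k)$ is a random walk with steps distributed as $\Cor(A_1)$. It thus satisfies the classical strong law if $p=1$, and the classical central limit theorem if $p=2$.

(1) For each $w\in Q$, the sequence $(wS_k)_{k\ge1}$ has the law of $(S_k)_{k\ge1}$. Hence $\Cor(wS_k)/k\to\E\Cor(A_1)$ almost surely. As $Q$ is finite, Proposition \ref{prop:key}(2) gives
$$\left\|\frac{\la(k)}k-\E\Cor(A_1)\right\|\le\max_{w\in Q}\left\|\frac{\Cor(wS_k)}k-\E\Cor(A_1)\right\|\longrightarrow0\quad\text{almost surely.}$$

(2) The product $S_k$ is $K$-invariant for $k\ge 1$. By Proposition \ref{prop:key}(3) and (1), for every $\varepsilon>0$,
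$$\PP\big(\|\la(k)-\nu(k)\|>\varepsilon\sqrt k\big)\le m\big(\Psi>\varepsilon\sqrt k\big)\longrightarrow0.$$
By Slutsky's lemma, $(\la(k)-k\,\E\Cor(A_1))/\sqrt k$ has the same Gaussian limit as $(\nu(k)-k\,\E\Cor(A_1))/\sqrt k$. Pairing with $\alpha_1,\ldots,\alpha_n$ finishes the proof.
\end{proof}

\begin{rmk}\label{rmk:reductive}
The assumption that the roots span $V$ served only to show that $\E\|\Cor(A_1)\|^p<\infty$. With this as the moment hypothesis, the proof gives both limit theorems for the full vector $\la(k)$ in every split connected reductive group, including $\GL_n$ and $\GSp_{2n}$.
\end{rmk}

\subsection{Bounded discrepancy}

To control all times at once, we use the stopping time argument of the L\'evy and Ottaviani maximal inequalities.

If $b\in B^-\cap K$ and $\la\in X_+$, then $\pi_\la^{-1}b\pi_\la\in K$ by (G2). Hence $\Psi(ub)=\Psi(u)$ for all $u\in K$. The Iwasawa decomposition for the opposite Borel subgroup reads $G=KB^-$, so we may extend $\Psi$ to $G$ by
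$$\Psi(ub)=\Psi(u)\qquad(u\in K,\ b\in B^-).$$
The sets $\{\Psi>r\}$ are open, so the extension is measurable. The next lemma says that a large value of $D$ has a fixed chance of being detected by $\Psi$ at any later time.

\begin{lemma}\label{lem:persist}
Let $H\in G$ be $K$-invariant. Then $\Psi(H)$ has the law of $\Psi(U)$, and for every $g\in G$,
$$\PP\big(\Psi(gH)\ge D(g)\big)\ge m(\Omega)>0.$$
\end{lemma}

\begin{proof}
For fixed $h\in u'B^-$ with $u'\in K$, we have $\Psi(gUh)=\Psi(gUu')$, and $Uu'$ is Haar distributed. Since $H$ has the law of $UH$, it follows that $\Psi(gH)$ has the law of $\Psi(gU)$. Taking $g=1$ gives the first claim.

Let $g=u\pi_\la v$ be a Cartan decomposition. With probability $m(\Omega)$, which is positive by (G3), we have $vU=xb$ with $x\in N(\oo)$ and $b\in B^-(\oo)$. In that case $x'=\pi_\la x\pi_\la^{-1}$ lies in $K$ by (G2), and $gU=ux'\cdot\pi_\la b\in ux'B^-$. Therefore
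\[
\Psi(gU)=\Psi(ux')\ge D(ux'\pi_\la)=D(u\pi_\la x)=D(g).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounded}]
(1) Fix $r\ge0$, and let $\tau$ be the first $k\geq1$ with $D(S_k)>r$. For $k<L$, the product $A_{k+1}\cdots A_L$ is $K$-invariant and independent of $A_1,\ldots,A_k$. Lemma \ref{lem:persist} therefore gives
$$m(\Psi>r)=\PP(\Psi(S_L)>r)\ge\sum_{k<L}\PP\big(\tau=k,\ \Psi(S_L)\ge D(S_k)\big)\ge m(\Omega)\,\PP(\tau<L).$$
Letting $L\to\infty$, we obtain
\begin{equation}\label{eq:maximal}
\PP\Big(\sup_k\|\la(k)-\nu(k)\|>r\Big)\le\frac{m(\Psi>r)}{m(\Omega)}.
\end{equation}
The right side tends to $0$ as $r\to\infty$, by Proposition \ref{prop:key}(1).

(2) We use the classical fact that the Poisson kernel has mass one:
\begin{equation}\label{eq:poisson}
\int_Kq^{-2\langle\Cor(ug),\rho\rangle}\,dm(u)=1\qquad(g\in G).
\end{equation}
To check it, let $db$ be the left Haar measure on $B$ that gives $B\cap K$ mass one. Since $G=BK$ is unimodular, the image of $db\,dm(u)$ under multiplication is the Haar measure on $G$ that gives $K$ mass one \cite[\S4.1]{Car}. Let $h\in b_0K$ with $b_0\in N\pi_\nu$. The set $\{b\in B\mid bh\in K\}=(B\cap K)b_0^{-1}$ has the same measure as $b_0(B\cap K)b_0^{-1}$, which by (G2) is $\prod_{\alpha\in\Pi^+}q^{-\langle\nu,\alpha\rangle}=q^{-2\langle\Cor(h),\rho\rangle}$. Taking $h=ug$ shows that the integral in \eqref{eq:poisson} is the Haar measure of $Kg^{-1}$, namely $1$.

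Put $M_k=q^{-2\langle\nu(k),\rho\rangle}$. By Lemma \ref{lem:corners}(1) and \eqref{eq:poisson}, the ratios $M_k/M_{k-1}$ are independent with mean one. So $M_k$ is a positive martingale, and it converges almost surely to a finite limit.

Since $\Psi$ vanishes on $\Omega$, for each $g$ we have $\Cor(Ug)=\SN(g)$ with probability at least $m(\Omega)$. Also $2\langle\la,\rho\rangle\ge1$ for nonzero $\la\in X_+$. Hence
$$\PP(M_k/M_{k-1}\le q^{-1})\ge m(\Omega)\,\PP(\SN(A_k)\ne0).$$
By the second Borel--Cantelli lemma, almost surely $M_k\le M_{k-1}/q$ infinitely often. The limit of $M_k$ is therefore $0$, that is, $\langle\nu(k),\rho\rangle\to\infty$.

By part (1), $\langle\la(k)-\nu(k),\rho\rangle$ is almost surely bounded. So $\langle\la(k),\rho\rangle\to\infty$ as well, and the upper bound in the theorem holds for all large $k$. The lower bound holds for every $k$, because $\SN(g)-\Cor(g)$ is always a nonnegative combination of positive coroots \cite[4.4.4(i)]{BT}.
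\end{proof}

\begin{rmk}
The right side of \eqref{eq:maximal} does not depend on the laws of the $A_k$. It does rely on their $K$-invariance, and we do not address the other question raised at the end of \cite{Shen}, which concerns general laws.
\end{rmk}

\end{document}
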